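# The Best Use of $d$ Diagonals in Modified Incomplete Factorization and Two-Level Preconditioning of the Model Poisson Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the five-point Dirichlet Laplacian on a square, with mesh size $h$ and natural ordering. Let MIC($d$) be a modified incomplete Cholesky factorization whose factor has $d\ge1$ additional diagonals. We show that the best condition number obtainable in this way has the exact order $1+1/(dh)$, uniformly in $d$ and $h$. The diagonals adjacent to the original ones attain this order. No other positions and no nonnegative diagonal perturbation improve it. Hence, on this model problem, the two-level methods of Axelsson and Gustafsson of any fixed degree can be kept well conditioned down to mesh sizes of order $1/d$, and no further. In every dimension $\ge2$, keeping exactly the fill within distance $m$, with a perturbation that is a fixed nonnegative multiple of $h^2I$, gives the order $1+1/(mh)$ on cubes. The corresponding upper bound holds on all Dirichlet grid domains.

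## 1. Introduction

In the two-level methods of Axelsson and Gustafsson [1], a finite element matrix of degree $p$ is split into a block $A$ for the vertices and a well-conditioned block $B$ for the other nodes. The block $A$ is replaced by its MIC($d$) factorization, and this is the only source of growth in the condition number as $h\to0$. It is observed in [1] that the iteration counts stay constant for $h\ge h_0$, and that $h_0$ decreases when $d$ increases. The practical case for the methods rests on this threshold, but its dependence on $d$ is not determined there.

We ask *how small $h_0$ can be made with $d$ diagonals, if they may be placed anywhere.* Since the elliptic operator couples all length scales, one might hope that geometrically spaced diagonals make $h_0$ exponentially small in $d$. For the naturally ordered five-point matrix on a square we prove instead that

$$
c\Big(1+\frac1{dh}\Big)\le\inf\kappa(M^{-1}A)\le C\Big(1+\frac1{dh}\Big),\qquad d\ge1, \tag{1.1}
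$$

with absolute constants. Here $M$ is the MIC($d$) preconditioner, and the infimum is over all positions of the diagonals and all nonnegative diagonal perturbations. Thus $h_0$ has the order $1/d$.

Incomplete factorizations with prescribed patterns are due to Meijerink and van der Vorst [10]. Bounds $O(h^{-1})$ for modified factorizations go back to Dupont, Kendall and Rachford [7] and Gustafsson [8]; for unperturbed versions see [3], [4]. For $d=0$ and $d=1$, the coefficients $1/\pi$ and $0.68/\pi$ of $h^{-1}$ are quoted in [1, (3.4)]. The recent paper [12] treats the backward error of unmodified level-based factorizations. We know of no earlier estimate giving the gain of MIC($d$) as $d$ grows, and of no lower bound covering all choices of diagonals.

The proof of (1.1) has three parts.

(i) The factorization is monotone in the domain. Its entries therefore lie between those of an exact factorization on a narrow strip and those of a translation invariant factorization on the whole lattice.

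(ii) The gain over the order $h^{-1}$ is at most a constant times the second moment $\sigma$ of the translation invariant factor.

(iii) In the plane, $\sigma$ is at most a constant times the number of diagonals, however distant they are.

All estimates concern the actual factorization of the Dirichlet matrix, including its behavior near the boundary.

## 2. Preliminaries

We work in $\mathbf Z^\nu$, $\nu\ge2$, and write $z=(z_*,z_\nu)$. In the natural ordering, $q>0$ means that the last nonzero coordinate of $q$ is positive. Let $\Omega$ be a finite set on which $1\le z_\nu\le n$, and let $h=1/(n+1)$. Vectors are functions on $\Omega$, extended by zero. We put $\nabla_qu(z)=u(z+q)-u(z)$ and $X[u]=u^*Xu$. The matrix $A$ is defined by

$$A[u]=\sum_{i=1}^\nu\|\nabla_{e_i}u\|^2 .$$

Its row sum $\beta(z)$ is the number of neighbors of $z$ outside $\Omega$. In Sections 2–4, the constants in $\lesssim$, $\gtrsim$, $\asymp$ and the constants $c,C$ depend only on $\nu$.

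Let

$$\mathcal B=\{q:0<q\le e_\nu\},\qquad \mathcal B_m=\{q\in\mathcal B:|q_*|_\infty\le m\},\quad m=1,2,\dots .$$

Every $q\in\mathcal B$ has $q_\nu\in\{0,1\}$. A positive difference of two elements of $\mathcal B$ is again in $\mathcal B$, so elimination creates entries only at offsets in $\mathcal B$. A *pattern* is a finite set $P\subset\mathcal B$ containing $e_1,\dots,e_\nu$.

Let $\tilde D=\operatorname{diag}(\delta(z))\ge0$. The MIC factorization computes weights $w$, dropped entries $r$ and pivots $g$, for $z\in\Omega$ in increasing order and $q>0$, by

$$
f(z,q)=\sum_j\frac{w(z-j,j)\,w(z-j,j+q)}{g(z-j)}, \tag{2.1}
$$

$$
w(z,q)=-A_{z,z+q}+f(z,q)\quad(q\in P),\qquad r(z,q)=f(z,q)\quad(q\notin P), \tag{2.2}
$$

$$
g(z)=2\nu+\delta(z)-\sum_j\frac{w(z-j,j)^2}{g(z-j)}-\sum_q\big[r(z,q)+r(z-q,q)\big]. \tag{2.3}
$$

All other values of $w$ and $r$ are zero, as are all terms involving a point outside $\Omega$. Put $G=\operatorname{diag}(g)$ and

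$$(Uu)(z)=g(z)u(z)-\sum_qw(z,q)u(z+q).$$

Then (2.1)–(2.3) say, entry by entry, that

$$
M:=U^tG^{-1}U=A+\tilde D-R,\qquad R[u]=\sum_{z,q}r(z,q)|\nabla_qu(z)|^2 . \tag{2.4}
$$

We denote the extreme eigenvalues of $M^{-1}A$ by $\lambda_{\min}$ and $\lambda_{\max}$, their quotient $\lambda_{\max}/\lambda_{\min}$ by $\kappa$, and the row sums of $U$ by $s(z)$.

**LEMMA 2.1.** (a) *We have $w,r\ge0$, $1\le g(z)\le2\nu+\delta(z)$, and*

$$
s(z)=\delta(z)+\beta(z)+\sum_j\frac{w(z-j,j)}{g(z-j)}\,s(z-j)\ \ge\ \beta(z). \tag{2.5}
$$

(b) *Let $\Omega\subset\Omega'$, and let $\delta\ge\delta'$ on $\Omega$. For the same pattern, $w\le w'$, $r\le r'$ and $g\ge g'$ on $\Omega$.*

*Proof.* Part (a) is the classical stability property; cf. [8]. Assume it for the points before $z$. Then $w(z,\cdot)$ and $r(z,\cdot)$ are nonnegative, and (2.3) gives the upper bound for $g(z)$. Row $z$ of (2.4) needs division by earlier pivots only, and summing this row gives (2.5). Either $w(z,e_\nu)\ge1$ or $\beta(z)\ge1$, so $g(z)=s(z)+\sum_qw(z,q)\ge1$.

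Part (b) follows by induction on $z$. Adding points, increasing earlier weights and decreasing earlier pivots can only increase (2.1) and decrease (2.3). □

We write Fourier variables as $\theta=(\xi,\eta)$, with $\xi\in\mathbf R^{\nu-1}$, and put $\hat A(\theta)=\sum_l|1-e^{i\theta_l}|^2$.

**LEMMA 2.2.** *For each pattern there are numbers $\bar w_q$, $\bar r_q$, $\bar g$, with $\bar w$ supported in $P$ and $\bar r$ in a finite subset of $\mathcal B\setminus P$, such that for all $\Omega$ and $\tilde D$*

$$
w(z,q)\le\bar w_q,\qquad r(z,q)\le\bar r_q,\qquad g(z)\ge\bar g=\sum_q\bar w_q . \tag{2.6}
$$

*Moreover $\bar w_{e_i}\ge1$ and $\bar g\le2\nu$. The symbols $\bar U(\theta)=\sum\bar w_q(1-e^{iq\cdot\theta})$ and $\bar R(\theta)=\sum\bar r_q|1-e^{iq\cdot\theta}|^2$ satisfy*

$$
|\bar U|^2/\bar g=\hat A-\bar R . \tag{2.7}
$$

*Proof.* Take $\tilde D=0$ on the cubes $[-N,N]^\nu$ and let $N\to\infty$. By Lemma 2.1, which holds for any finite set, $w$, $r$ and $g$ converge monotonically. The limits do not depend on $z$, because every translate of a cube lies in a larger cube. This gives the inequalities, and (2.7) is the limit of (2.4). The limit $\bar s=\bar g-\sum\bar w_q$ of $s(z)$ satisfies $\bar s=\bar s(\bar g-\bar s)/\bar g$ by (2.5). Hence $\bar s=0$. □

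Define

$$v=\sum_q\bar w_q\,q,\qquad \sigma=\sigma(P)=\sum_q\bar w_q|q|^2 .$$

Then $v_\nu\ge1$ and $\sigma\ge\nu$. From (2.7) and its terms of second order we get

$$
|\bar U(\theta)|^2\le2\nu|\theta|^2,\qquad \bar R(\theta)\le|\theta|^2,\qquad \frac{(v\cdot\theta)^2}{\bar g}+\sum_q\bar r_q(q\cdot\theta)^2=|\theta|^2 . \tag{2.8}
$$

In particular $|v|^2\le2\nu$ and $\sum\bar r_q|q|^2\le\nu$.

## 3. An Upper Bound for Adjacent Diagonals

In this section $\tilde D=\delta I$ with $0\le\delta\le1$, and $\varepsilon=h+\sqrt\delta$. We compare both $M$ and $R$ with the form

$$E[u]=\sum_{z,q}w(z,q)|\nabla_qu(z)|^2+\sum_zs(z)|u(z)|^2 .$$

**LEMMA 3.1.** *For every pattern, $\varepsilon^2\|u\|^2\lesssim M[u]$ and $A[u]\le E[u]\lesssim\varepsilon^{-1}M[u]$.*

*Proof.* By (2.6), the column sums of $U$ satisfy

$$s^*(z)\ge\sum_q\big[\bar w_q-w(z-q,q)\big]\ge0,$$

and $s^*(z)\ge1$ if $z-e_\nu\notin\Omega$. For the function $y(z)=z_\nu$ it follows that

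$$(U^ty)(z)=s^*(z)z_\nu+\sum_qw(z-q,q)q_\nu\ge1 .$$

In the same way, (2.5) gives $U(n+1-y)\ge1$. Since $U^{-1}$ has nonnegative entries, its row and column sums are at most $n$. Hence $\|U^{-1}\|\le n$, and

$$h^2\|u\|^2\le\|Uu\|^2\le(2\nu+1)M[u].$$

Also $M^{-1}$ has nonnegative entries and $M\mathbf 1\ge\delta\mathbf 1$, so $\delta\|u\|^2\le M[u]$. This proves the first assertion.

The inequality $A\le E$ follows from (2.2) and (2.5). Finally, for real $u$,

$$E[u]+\sum_zs^*(z)u(z)^2=2u^tUu\le2\|u\|\,\|Uu\|\lesssim\varepsilon^{-1}M[u].\qquad\square$$

The next lemma shows what the retained fill contributes. Integrals are taken over $[-\pi,\pi]^\nu$ with normalized measure.

**LEMMA 3.2.** *If $P\supset\mathcal B_m$, then*

$$\int\min(|\xi|^2,m^{-2})\,|\hat u(\theta)|^2\,d\theta\lesssim m^{-1}E[u].$$

*Proof.* Give a nearest-neighbor path $z_0,\dots,z_l$ the weight $(2\nu)^{-(l-1)}$. Call it an *excursion* if its ends have the same last coordinate, $l\ge2$, and all inner points have a smaller last coordinate. The weight of an excursion from $z$ is the probability that a simple random walk started at $z-e_\nu$ follows it. Call an excursion *narrow* if each of the first $\nu-1$ coordinates varies by at most $m/2$ along it.

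Let $c_k$ be the total weight of the narrow excursions from $z$ to $z'=z+(k,0)$, $k\ne0$. Write $c_k=c^0(z,z')+c^1(z,z')$, where $c^0$ counts the excursions that lie entirely in $\Omega$. Both parts are symmetric, by reversal of paths. We claim that

$$
c^0(z,z')\le w(z,z'-z)\quad(z<z'),\qquad \sum_{z'}c^1(z,z')\le s(z)\quad(z\in\Omega). \tag{3.1}
$$

Fix $z\in\Omega$. Let $Q=\{x\in\Omega:|x_*-z_*|_\infty\le m/2\}$ and $Q_<=\{x\in Q:x<z\}$. On $Q$ nothing is dropped, so the factorization on $Q$ with $\tilde D=0$ is exact Gaussian elimination. Expand the inverse of the block of $A$ belonging to $Q_<$ in its Neumann series. This shows that $w_Q(z,z'-z)$ is the total weight of the paths from $z$ to $z'$ with inner points in $Q_<$. Lemma 2.1(b) now gives the first claim.

Next apply the same elimination to the right-hand side $\beta|_Q$, where $\beta$ still refers to $\Omega$, and call the result $\tilde s$. It satisfies (2.5) with $\delta=0$ and the smaller multipliers $w_Q/g_Q$, so $\tilde s\le s$. By the Neumann series, $\tilde s(z)$ is the total weight of the paths from $z$ to the complement of $\Omega$ with inner points in $Q_<$. An excursion counted by $c^1$, cut at its first point outside $\Omega$, is such a path. The continuations of a given path have total probability at most one. This proves the second claim.

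Since $|u(z')-u(z)|^2\le2|u(z)|^2+2|u(z')|^2$, (3.1) gives

$$
\int\psi(\xi)|\hat u|^2d\theta=\sum_{k>0}c_k\|\nabla_{(k,0)}u\|^2\le2E[u],\qquad \psi(\xi)=\sum_{k\ne0}c_k(1-\cos k\cdot\xi). \tag{3.2}
$$

It remains to estimate $\psi$. Let $X$ be the horizontal displacement of the walk and $Y$ its depth below $z$, so that it starts at $(X,Y)=(0,1)$. Let $\rho\in(0,1]$ solve $\rho+\rho^{-1}=2+\hat A(\xi,0)$. The function $\rho^Ye^{i\xi\cdot X}$ is bounded and harmonic for the walk. Hence the sum defining $\psi$, taken over *all* excursions, equals

$$1-\rho=\big(\rho\hat A(\xi,0)\big)^{1/2}\gtrsim|\xi| .$$

Put $a=\lfloor m/4\rfloor+1$. An excursion which is not narrow reaches $|X_i|=a$ for some $i$. The harmonic function $X_i^2+Y(2a-Y)$ is nonnegative for $0\le Y\le a$. In that range it is at least $a^2$ where $|X_i|=a$ or $Y=a$, and its starting value is $2a-1$. By optional stopping, the excursions which are not narrow have total weight at most $2\nu/a\le8\nu/m$. Therefore

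$$\psi(\xi)\ge c|\xi|-16\nu/m .$$

So there is $K=K(\nu)\ge1$ such that $\psi(\xi)\ge1/m$ whenever $\xi\in[-\pi,\pi]^{\nu-1}$ and $|\xi|\ge K/m$.

Let $m\ge K$ and $0<|\xi|<K/m$. For $N=\lceil K/(m|\xi|)\rceil$ we have $K/m\le N|\xi|\le2K/m<\pi$. Since $1-\cos Nx\le N^2(1-\cos x)$,

$$\psi(\xi)\ge N^{-2}\psi(N\xi)\ge m|\xi|^2/(4K^2).$$

With (3.2) this proves the lemma for $m\ge K$. For $m<K$ it follows from $A\le E$. □

**THEOREM 3.3.** *Let $\Omega$ be any finite set with $1\le z_\nu\le n$, let $P\supset\mathcal B_m$, and let $\tilde D=\delta I$, $0\le\delta\le1$. Then*

$$\Big(1+\frac{\delta}{4h^2}\Big)^{-1}\le\lambda_{\min}\le\lambda_{\max}\le1+\frac{C}{m(h+\sqrt\delta)} .$$

*Proof.* The differences in the last coordinate alone give $A\ge4\sin^2(\pi h/2)I\ge4h^2I$. Together with $M\le A+\delta I$, this is the lower bound.

If $\bar r_q\neq0$, then $|q_*|_\infty>m$, and the mean of $|1-e^{iq_*\cdot\xi}|^2$ over $|\xi|_\infty\le2/m$ is at least $1$. Averaging the inequality $\bar R(\xi,0)\le|\xi|^2$ thus gives $\sum\bar r_q\lesssim m^{-2}$. Consequently

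$$\bar R(\xi,\eta)\le2\bar R(\xi,0)+2|1-e^{i\eta}|^2\sum_q\bar r_q\lesssim\min(|\xi|^2,m^{-2})+m^{-2}\hat A(\theta).$$

By (2.6) and Lemmas 3.1 and 3.2,

$$R[u]\le\int\bar R\,|\hat u|^2d\theta\lesssim m^{-1}E[u]\lesssim(m\varepsilon)^{-1}M[u].$$

The upper bound follows from $A\le M+R$. □

## 4. A Lower Bound for Arbitrary Diagonals

From now on $\Omega=\{1,\dots,n\}^\nu$ with $n\ge2$. Let $\phi(x)=\prod_i\sin(\pi hx_i)$ on $[0,n+1]^\nu$, let $\phi=0$ elsewhere, and put $\chi=\phi^2$. On $\mathbf R^\nu$, the functions $\phi$ and $\chi$ have Lipschitz constants $O(h)$, and the gradient of $\chi$ has Lipschitz constant $O(h^2)$.

**LEMMA 4.1.** *Let $P$ and $\tilde D\ge0$ be arbitrary, and let $h\le t\le1/\sigma$. There is a complex vector $u$ with*

$$A[u]\gtrsim n^\nu t/\sigma,\qquad M[u]\lesssim M[\chi]+t^2n^\nu .$$

*Proof.* Choose $\theta$ with $v\cdot\theta=0$ and $|\theta|^2=t/\sigma$. Then $h\le|\theta|\le1$ and $\sigma h^2\le t$. Let $u(x)=\chi(x)e^{i\theta\cdot x}$. The first assertion follows from

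$$A[u]\ge\sum_l|1-e^{i\theta_l}|^2\sum_z\chi(z)\chi(z+e_l)\gtrsim n^\nu|\theta|^2 .$$

For the second, fix $z\in\Omega$ and put $\omega_q=\bar w_q-w(z,q)$. By (2.6), $0\le\omega_q\le\bar w_q$ and $\sum\omega_q=\bar g-g(z)+s(z)\le s(z)$. The Cauchy–Schwarz inequality gives

$$
\sum_q\omega_q|q|\le(s\sigma)^{1/2}. \tag{4.1}
$$

Every vector $F$ satisfies, at $z$,

$$
UF=sF-\sum_q\bar w_q\nabla_qF+\sum_q\omega_q\nabla_qF . \tag{4.2}
$$

For both $F=\chi$ and $F=u$, the derivative of $F$ along $v$ is $O(h)$, and the gradient of $F$ has Lipschitz constant $O(|\theta|^2)$. By Taylor's formula, the middle term of (4.2) is $O(h+\sigma|\theta|^2)=O(t)$.

Since $|\nabla_q\chi|\le2\phi|\nabla_q\phi|+|\nabla_q\phi|^2$, (4.1) gives

$$\sum_q\omega_q|\nabla_q\chi|\le C\phi h(s\sigma)^{1/2}+C\sigma h^2\le\tfrac12s\chi+Ct .$$

Thus (4.2) with $F=\chi$ yields $s\chi\le2|U\chi|+Ct$. Further, $|\nabla_qu|\le|\nabla_q\chi|+\chi|\theta||q|$, so that

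$$\sum_q\omega_q|\nabla_qu|\le\tfrac12s\chi+Ct+\chi(st)^{1/2}\le s\chi+Ct .$$

Now (4.2) with $F=u$ yields $|Uu|\le2s\chi+Ct\le4|U\chi|+Ct$. We square, divide by $g(z)\ge1$, and sum over $z$. □

**THEOREM 4.2.** *Let $\Omega=\{1,\dots,n\}^\nu$, $n\ge2$.*

(a) *For every pattern and every diagonal $\tilde D\ge0$, we have $\kappa\gtrsim1+1/(\sigma h)$.*

(b) *If $\mathcal B_m\subset P\subset\mathcal B_{2m}$ and $\tilde D=\delta I$, $0\le\delta\le1$, then*

$$\lambda_{\min}\asymp\Big(1+\frac\delta{h^2}\Big)^{-1},\qquad\lambda_{\max}\asymp1+\frac1{m(h+\sqrt\delta)} .$$

*Proof.* At the first point $z$ of $\Omega$ we have $A_{zz}=2\nu$ and $M_{zz}=2\nu+\delta(z)$. Hence $\lambda_{\min}\le1$, and in case (b) also $\lambda_{\max}\gtrsim1$.

(a) We may assume $\sigma h\le1$. From $A[\chi]\lesssim h^2n^\nu$ and $\lambda_{\min}\le1$ we get

$$\lambda_{\min}\lesssim\frac{h^2n^\nu}{M[\chi]+h^2n^\nu}.$$

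Lemma 4.1 with $t=h$ gives

$$\lambda_{\max}\gtrsim\frac{n^\nu h/\sigma}{M[\chi]+h^2n^\nu},$$

and (a) follows by division.

(b) By (2.8),

$$\frac1{3m^2}\sum_q\bar w_qq_i^2\le4\operatorname{Re}\bar U\Big(\frac{e_i}{2m}\Big)\lesssim\frac1m ,$$

so $\sigma\lesssim m$. Let $\varepsilon=h+\sqrt\delta$. Then $M[\chi]\le A[\chi]+\delta\|\chi\|^2\lesssim\varepsilon^2n^\nu$. If $\sigma\varepsilon\le1$, Lemma 4.1 with $t=\varepsilon$ gives $\lambda_{\max}\gtrsim1/(\sigma\varepsilon)$. If $\sigma\varepsilon>1$, the same bound follows from $\lambda_{\max}\gtrsim1$. Lemma 3.1, applied to $\chi$, gives $\lambda_{\min}\lesssim h^2/\varepsilon^2$. The opposite inequalities are Theorem 3.3. □

In part (b), $\sigma$ was bounded by the *length* of the longest offset. In the plane it is also bounded by the *number* of offsets.

**THEOREM 4.3.** *If $\nu=2$, then $\sigma(P)\le C|P|$ for every pattern $P$.*

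*Proof.* Put $a_k=\bar w_{(k,0)}$ for $k\ge1$ and $b_k=\bar w_{(-k,1)}$ for $k\ge0$. We shall prove

$$
\sum_{k\ge1}k^4(a_k^2+b_k^2)\lesssim\sigma . \tag{4.3}
$$

At most $|P|$ of these coefficients are nonzero, so (4.3) implies

$$\sigma=\sum_{k\ge1}k^2(a_k+b_k)+\sum_{k\ge0}b_k\le C(|P|\sigma)^{1/2}+4,$$

and hence the theorem.

*Step 1: a square root.* We have $\bar U=a(\xi)-e^{i\eta}b(\xi)$, where

$$a(\xi)=\bar g-\sum a_ke^{ik\xi},\qquad b(\xi)=\sum b_ke^{-ik\xi}.$$

By Lemma 2.2, $a(0)=b(0)\ge b_0\ge1$ and $|a(\xi)|\ge a(0)\ge|b(\xi)|$. Comparing the coefficients of $1$ and $e^{i\eta}$ in (2.7), we find

$$S:=|a|^2+|b|^2=\bar g\Big(4-2\cos\xi-2\sum_q\bar r_q+2\sum_k\bar r_{(k,0)}\cos k\xi\Big),$$

$$T:=a(-\xi)\,b(\xi)=\bar g\Big(1-\sum_k\bar r_{(-k,1)}e^{-ik\xi}\Big).$$

Let $\mu$ be the measure on $\mathbf Z$ made up of unit masses at $0,\pm1$ and, for each $q$, masses $\bar r_q$ at $\pm q_1$. By (2.8),

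$$
\sum_k(1+k^2)\mu(k)\lesssim1 . \tag{4.4}
$$

The $k$th Fourier coefficients of $S$ and $T$ are $O(\mu(k))$. The function $y=|a|^2-|b|^2$ is an even, nonnegative trigonometric polynomial with $y(0)=0$, and

$$y^2=F:=S^2-4|T|^2 .$$

We estimate $y$ and $F$ in terms of

$$D(\xi)=\sum_k\mu(k)\,k^2\min(k^2,\xi^{-2}),\qquad0<\xi\le\pi .$$

*Step 2: a lower bound for $y$.* Let $\Phi(x)=x^2-2+2\cos x$. Then $\Phi(x)\asymp\min(x^2,x^4)$ on $\mathbf R$. Hence

$$\Phi(x+x')\lesssim\Phi(x)+\Phi(x'),\qquad \sum_k\mu(k)\Phi(k\xi)\asymp\xi^4D(\xi).$$

Subtracting the last identity of (2.8) from (2.7) gives

$$\frac{|\bar U|^2}{\bar g}=\frac{(v\cdot\theta)^2}{\bar g}+\sum_q\bar r_q\Phi(q\cdot\theta)-\Phi(\xi)-\Phi(\eta).$$

On $[-\pi,\pi]^2$ we have $|\bar U|\ge\operatorname{Re}\bar U\ge\hat A/2\gtrsim|\theta|^2$. Therefore $\Phi(\xi)$, $\Phi(\eta)$ and $\sum\bar r_q\Phi(q\cdot\theta)$ are all $O(|\bar U|^2)$. Since $q_1\xi=q\cdot\theta-q_2\eta$ with $q_2\in\{0,1\}$, we obtain

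$$
\xi^4D(\xi)\lesssim|\bar U(\xi,\eta)|^2\qquad\text{for all }\eta . \tag{4.5}
$$

The minimum of $|\bar U|$ over $\eta$ is $|a|-|b|$. This is at most $y$, because $|a|+|b|\ge1$. Thus

$$
y(\xi)\gtrsim\xi^2D(\xi)^{1/2}. \tag{4.6}
$$

We may also choose $\eta$ in (4.5) so that $v\cdot\theta=0$. Then $|\theta|=\xi|v|/v_2\le2\xi$ and $|\bar U|\le\sigma|\theta|^2/2$. Letting $\xi\to0$, we get

$$
\sum_kk^4\mu(k)\lesssim\sigma^2 . \tag{4.7}
$$

*Step 3: the second derivative of $y$.* The Fourier coefficients of $F$ satisfy $F_k=F_{-k}$ and $|F_k|\lesssim(\mu*\mu)(k)$. Since $y=O(\xi^2)$, we have $F'(0)=F''(0)=0$. Hence, using (4.4),

$$|F''(\xi)|=\Big|\sum_kF_kk^2(1-\cos k\xi)\Big|\lesssim\xi^{-2}\sum_k(\mu*\mu)(k)\,\Phi(k\xi)\lesssim\xi^2D(\xi).$$

The function $\xi^2D(\xi)$ is nondecreasing, so $|F'(\xi)|\lesssim\xi^3D(\xi)$. By (4.6),

$$|y''|=\Big|\frac{F''}{2y}-\frac{(F')^2}{4y^3}\Big|\lesssim D^{1/2}.$$

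Now (4.4), (4.7) and the Cauchy–Schwarz inequality give

$$
\int_0^\pi|y''|^2d\xi\lesssim\int_0^\pi D\,d\xi\le2\sum_k|k|^3\mu(k)\lesssim\sigma . \tag{4.8}
$$

*Step 4: return to the coefficients.* Let $\alpha_k$ and $\alpha_k'$ be the Fourier coefficients of $|a|^2=(S+y)/2$ and $|b|^2=(S-y)/2$, respectively. By (4.4), $|S''|\lesssim1$. So (4.8) and Parseval's identity give

$$\sum_kk^4\big(\alpha_k^2+\alpha_k'^2\big)\lesssim\sigma .$$

For $k\ge1$,

$$\alpha_k'=\sum_{j\ge0}b_jb_{j+k}\ge b_k,\qquad \alpha_k=-\bar ga_k+\sum_{j\ge1}a_ja_{j+k}.$$

The first relation proves (4.3) for the $b_k$. With $x_k=k^2a_k$, the second gives $\bar gx_k\le k^2|\alpha_k|+\sum_ja_jx_{j+k}$. Taking $\ell^2$ norms, we get

$$\Big(\bar g-\sum_ja_j\Big)\|x\|\le\|(k^2\alpha_k)\| .$$

The factor on the left is $a(0)\ge1$, and (4.3) follows. □

We can now state (1.1) precisely. On the $n\times n$ grid, the nonzero subdiagonals of $A$ are at distances $1$ and $n$ from the main diagonal.

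**THEOREM 4.4.** *Let $A$ be the naturally ordered five-point Dirichlet matrix on the $n\times n$ grid, $n\ge2$, and let $d\ge1$.*

(a) *For every choice of at most $d$ additional diagonals and every diagonal $\tilde D\ge0$,*

$$\kappa\ge c\Big(1+\frac1{dh}\Big).$$

(b) *Let $m=\lceil d/2\rceil$, and add the diagonals at the distances $l\in\{2,\dots,n-1\}$ with $l\le m$ or $l\ge n-m$. There are at most $d$ of them. If $\tilde D=\zeta h^2I$ with $0\le\zeta\le h^{-2}$, then*

$$\kappa\le\Big(1+\frac\zeta4\Big)\Big(1+\frac C{dh}\Big).$$

*Proof.* Diagonals at distances greater than $n$ receive no fill. The diagonal at distance $l\le n$ consists of the offsets $(l,0)$ and $(l-n,1)$. So in (a) the factorization has a pattern with $|P|\le2d+4$, and Theorems 4.2(a) and 4.3 apply.

In (b), every offset of $\mathcal B_m$ which occurs in the grid is kept. The other offsets of $\mathcal B_m$ can be added to $P$ without changing $M$, so Theorem 3.3 applies. □

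## 5. Diagonal Block and Full Block Two-Level Methods

Consider the model problem of [1]: Poisson's equation on the unit square with Dirichlet conditions, a uniform right-angled triangulation, and elements of a fixed degree with linear vertex functions. The stiffness matrix and its two preconditioners are

$$
\mathcal A=\begin{bmatrix}A&H\\H^t&B\end{bmatrix},\qquad
\mathcal D=\begin{bmatrix}M&0\\0&\tilde B\end{bmatrix},\qquad
\mathcal F=\begin{bmatrix}M+H\tilde B^{-1}H^t&H\\H^t&\tilde B\end{bmatrix},
$$

where $A$ is the five-point matrix. By [1, Lemma 2.2], $\|A^{-1/2}HB^{-1/2}\|\le\gamma<1$, with $\gamma$ independent of $h$. We assume $c_1\tilde B\le B\le c_2\tilde B$, with $c_1,c_2>0$ independent of $h$. By [1, Lemma 2.1] this holds, for example, for $\tilde B=\operatorname{diag}(B)$.

**THEOREM 5.1.** *Let $\mathcal C=\mathcal D$ or $\mathcal C=\mathcal F$. For every $M$ in Theorem 4.4(a),*

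$$\kappa(\mathcal C^{-1}\mathcal A)\gtrsim1+\frac1{dh}.$$

*For the $M$ of Theorem 4.4(b), the reverse inequality holds as well. The constants depend only on $\gamma,c_1,c_2$ and, in the upper bound, on $\zeta$.*

*Proof.* Let $\mathcal A_0=\operatorname{diag}(A,B)$, so that $(1-\gamma)\mathcal A_0\le\mathcal A\le(1+\gamma)\mathcal A_0$. We have $\mathcal F=\mathcal T^t\mathcal D\mathcal T$, where

$$\mathcal T(u_1,u_2)=(u_1,\;u_2+\tilde B^{-1}H^tu_1).$$

Since $\|\tilde B^{-1}H^tu_1\|_B\le c_2\gamma\|u_1\|_A$, both $\mathcal T$ and $\mathcal T^{-1}$ have $\mathcal A_0$-norm at most $1+c_2\gamma$. Hence $\kappa(\mathcal C^{-1}\mathcal A)\asymp\kappa(\mathcal D^{-1}\mathcal A_0)$ for both choices of $\mathcal C$. The spectrum of $\mathcal D^{-1}\mathcal A_0$ is that of $M^{-1}A$ together with a subset of $[c_1,c_2]$. Theorems 4.4(a) and 3.3 complete the proof. □

Thus a condition number at most $K$ requires $h\gtrsim1/(Kd)$. Once $K$ exceeds a fixed constant, the adjacent diagonals achieve it for all $h$ above a constant multiple of $1/(Kd)$. In this sense the threshold $h_0$ of [1] has the order $1/d$.

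## 6. Examples

The first three examples are in the plane.

*Small patterns.* For MIC(0) we have $\bar g=2$ and $\sigma=2$. For MIC(1), that is $P=\mathcal B_1$, the limiting equations are

$$b_0=1,\qquad a_1=1+b_1/\bar g,\qquad b_1=a_1/\bar g,\qquad \bar g=a_1+b_0+b_1 .$$

They give $\bar g=(3+\sqrt5)/2$ and $\sigma=a_1+1+2b_1\approx3.07$.

*Geometric spacing.* Keep the diagonals at the distances $2^j$ and $n-2^j$, so that every scale is represented. Then $d=O(\log n)$, and Theorem 4.4(a) gives $\kappa\gtrsim n/\log n$.

*Other compensation rules.* The unmodified factorization [10] and the relaxed factorization [2] are the cases

$$\delta(z)=(1-\omega)\sum_q\big[r(z,q)+r(z-q,q)\big],\qquad0\le\omega\le1,$$

of (2.3). Theorem 4.4(a) therefore covers them. It also covers every rule which increases the MIC pivots adaptively during the elimination.

*Three dimensions.* Here $\mathcal B_m$ has $d\asymp m^2$ offsets. For this pattern on the cube, with $\delta=O(h^2)$, Theorem 4.2(b) gives $\kappa\asymp1+1/(h\sqrt d)$.

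## 7. Conclusions and Comparisons With Other Methods

For the plane model problem, each additional diagonal adds at best a bounded amount to the order of $h_0^{-1}$, and the customary diagonals achieve this rate. A bounded condition number requires a fixed fraction of all the diagonals of the exact band factor. With $N=n^2$ unknowns, the usual conjugate gradient work estimate $dN\sqrt\kappa$ is never of smaller order than $N^{5/4}$. This last statement concerns the estimate; we have not proved a lower bound for the number of iterations.

Translation invariant factors appear in the Fourier analysis of periodic problems by Chan and Elman [6]. Here Lemmas 2.1 and 4.1 transfer information from such factors to the Dirichlet problem, uniformly in the pattern. The description of exact elimination by random walks, used in Lemma 3.2, is classical and underlies the preconditioners of [11].

The lower bound is for the natural ordering, for patterns consisting of whole diagonals, and for the recurrences (2.1)–(2.3). It does not apply to repeated red-black orderings [5] or to randomized elimination with reweighted fill [9], which do better. We have not optimized the constants, nor treated the factorization of matrices with variable coefficients. In three dimensions we have not determined whether $\mathcal B_m$ is of best order among all patterns of its size.

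## References

1. O. Axelsson & I. Gustafsson, "Preconditioning and two-level multigrid methods of arbitrary degree of approximation," *Math. Comp.*, v. 40, 1983, pp. 219–242.
2. O. Axelsson & G. Lindskog, "On the eigenvalue distribution of a class of preconditioning methods," *Numer. Math.*, v. 48, 1986, pp. 479–498.
3. R. Beauwens, "Upper eigenvalue bounds for pencils of matrices," *Linear Algebra Appl.*, v. 62, 1984, pp. 87–104.
4. M. Bern, J. R. Gilbert, B. Hendrickson, N. Nguyen & S. Toledo, "Support-graph preconditioners," *SIAM J. Matrix Anal. Appl.*, v. 27, 2006, pp. 930–951.
5. C. W. Brand, "An incomplete-factorization preconditioning using repeated red-black ordering," *Numer. Math.*, v. 61, 1992, pp. 433–454.
6. T. F. Chan & H. C. Elman, "Fourier analysis of iterative methods for elliptic problems," *SIAM Rev.*, v. 31, 1989, pp. 20–49.
7. T. Dupont, R. P. Kendall & H. H. Rachford, Jr., "An approximate factorization procedure for solving self-adjoint elliptic difference equations," *SIAM J. Numer. Anal.*, v. 5, 1968, pp. 559–573.
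8. I. Gustafsson, "A class of first order factorization methods," *BIT*, v. 18, 1978, pp. 142–156.
9. R. Kyng & S. Sachdeva, "Approximate Gaussian elimination for Laplacians: fast, sparse, and simple," *Proc. 57th IEEE Symposium on Foundations of Computer Science*, 2016, pp. 573–582.
10. J. A. Meijerink & H. A. van der Vorst, "An iterative solution method for linear systems of which the coefficient matrix is a symmetric $M$-matrix," *Math. Comp.*, v. 31, 1977, pp. 148–162.
11. H. Qian & S. S. Sapatnekar, "Stochastic preconditioning for diagonally dominant matrices," *SIAM J. Sci. Comput.*, v. 30, 2008, pp. 1178–1204.
12. J. Scott & M. Tůma, *Backward Error and Scaling in Level-Based ILU(k) and IC(k) Preconditioners*, arXiv:2611.30282, 2026.
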